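\documentclass[journal,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Quality Sensitive Price Competition:\\ A Short Proof by Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the spectrum oligopoly of Ghosh and Sarkar, in which primaries
price channels whose states are private, independent and identically
distributed, and which are unavailable with positive probability. Under a
monotone ratio condition on the profit margins, those authors proved that
the game has exactly one symmetric Nash equilibrium (NE), and computed it.
We give a short, self-contained proof under the same assumptions. We index
offers by their rank in the penalty distribution, so that the probability of
a sale no longer depends on the unknown strategy. One identity then excludes
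both atoms and gaps, and existence follows because profit is unimodal in the
rank. A separate short argument recovers their later result that the same
game has no asymmetric NE.
\end{abstract}

\section{Introduction}
A license holder (primary) who leases an idle channel to an unlicensed user
(secondary) must name a price before learning how many competing channels
are on sale, or how good they are. Secondaries weigh price against quality
through a penalty, and buy the channels of least penalty. The resulting game
has a continuum of actions and discontinuous payoffs, so both the existence
and the uniqueness of a Nash equilibrium (NE) need proof.

Price competition in which a seller is simply present or absent is analyzed
in \cite{JR,KS}. Ghosh and Sarkar \cite{GS} allowed any finite number of
quality levels and determined the unique symmetric NE. They show in turn
that the penalty distributions have no atoms, that all points of their
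supports are best responses, that the supports are ordered, and that there
are no gaps. They then solve for the strategy, check that the solution
consists of distribution functions, and exclude deviations by estimating
telescoping products in two cases. Their longer paper \cite{GS2} keeps this
chain of structural results and also rules out asymmetric NEs. These are the
only proofs we know of for this model. The game is a multi-unit procurement
variant of the first-price auction, and related uniqueness results for a
single item appear in \cite{MR,Mon,SWZ}.

We prove the theorem of \cite{GS} in its original setting: finitely many
i.i.d.\ channel states, a positive probability of unavailability, and the
ratio condition \eqref{ratio} (Section~\ref{sec:model}). Our unknown is the
penalty $b(t)$ offered at rank $t$. Under any symmetric strategy profile,
with or without atoms, an acceptable offer of rank $t$ sells with the same
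known probability $W(t)$. The equilibrium conditions then give
\[
h(b(t))=1/W(t),
\]
where $h$ is the upper envelope of the profit margins of the states, each
divided by its equilibrium profit. Inverting $h$ shows at once that $b$ is
strictly increasing (no atoms) and continuous (no gaps), so no analysis of
supports is needed. In the same coordinate, the candidate strategy is a
probability distribution by construction. The profit in each state rises,
stays level and then falls, which replaces the product estimates
(Section~\ref{sec:sym}). Finally, we exclude asymmetric NEs under the same
assumptions (Section~\ref{sec:asym}).

The theorems are due to Ghosh and Sarkar, and our contribution is the proof.
Its tools have precedents. The randomized rank is the distributional
transform of probability theory \cite{Ru}. Indexing bids by quantiles is
familiar in auction theory \cite{CG,GPV}, as is the picture of an envelope
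of indifference curves. Observation~\ref{obs:cross} is the usual
single-crossing comparison, also used in \cite{GS,MR}. In
Section~\ref{sec:asym} we compare two players while treating the rest as a
common random threshold, an idea of Chawla and Hartline \cite{CH}. We do not
rely on any result from these papers.

\textit{The Appendix contains the proofs.}

\section{System Model}\label{sec:model}
There are $l$ primaries and $m$ secondaries, with $1\le m<l$. Each primary
owns one channel and observes only that channel's state. States are
independent. A channel is in state $i\in\{1,\dots,n\}$ with probability
$q_i>0$, and is otherwise unavailable (state $0$), where $q=\sum_i q_i<1$.

A sale at price $p\ge c$ earns $p-c$, and an unsold channel earns nothing.
In state $i$, price $p$ carries the penalty $g_i(p)$. Each $g_i$ is
continuous and strictly increasing, with inverse $f_i$, and $g_i>g_j$ for
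$i<j$. We may therefore let primaries choose penalties. Among the channels
of penalty at most $v$, the $m$ with the lowest penalties are sold, or all
of them if there are fewer than $m$. Ties are broken uniformly at random. An
unavailable channel is given the penalty $v+1$. In each state $i\ge1$ the
penalty $v$ corresponds to a price $f_i(v)>c$.\footnote{The conditions
$q_i>0$, $q<1$ and $f_i(v)>c$ are all used in \cite{GS}: see Lemma~2,
Observation~1 and the text following Lemma~1 there.}

Define the \emph{margin} in state $i$ by
\[
a_i(x)=\begin{cases} f_i(x)-c, & g_i(c)\le x\le v,\\
0, & x<g_i(c).\end{cases}
\]
The margins are continuous, are strictly increasing where positive, and
satisfy $a_1\le\dots\le a_n$. As in \cite{GS}, we assume that
\begin{equation}\label{ratio}
\frac{a_j(y)}{a_k(y)}<\frac{a_j(x)}{a_k(x)}
\quad\text{if } j<k,\ \ g_j(c)<y<x\le v.
\end{equation}
The assumptions of this section are in force throughout.

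\begin{defn}
A \emph{strategy} is a list $(\psi_1,\dots,\psi_n)$ of arbitrary
distribution functions (d.f.s), where $\psi_i$ governs the penalty in state
$i$. A profile of strategies is an \emph{NE} if no primary can raise its
expected profit in any state by changing its own strategy. It is
\emph{symmetric} if all primaries use the same strategy.
\end{defn}

In any NE, a primary earns a positive expected profit in each state
$i\ge1$, because the penalty $v$ sells when all its rivals are unavailable.
Hence its penalty in state $i$ lies in $(g_i(c),v]$ almost surely (a.s.).

\section{A Symmetric NE: Existence, Uniqueness and Computation}
\label{sec:sym}
We show that every symmetric NE is described by a function that we call a
schedule, that there is exactly one schedule, and that it yields an NE. Put
\[
w(t)=\sum_{k=m}^{l-1}\binom{l-1}{k}t^k(1-t)^{l-1-k},\quad W(t)=1-w(t).
\]
Thus $W(t)$ is the probability of a sale when each rival is independently
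ahead with probability $t$. On $[0,q]$ it is continuous, positive and
strictly decreasing. Let
\[
Q_i=q_i+\dots+q_n,\quad Q_{n+1}=0,\quad J_i=[Q_{i+1},Q_i].
\]
The intervals $J_n,\dots,J_1$ tile $[0,q]$ from left to right, and $J_i$ has
length $q_i$.

\subsection{Structure of a Symmetric NE}\label{sec:structure}
\begin{defn}
A \emph{schedule} is a continuous, strictly increasing function $b$ on
$[0,q]$ such that $b(q)=v$ and, for some positive constants
$u_1,\dots,u_n$,
\begin{equation}\label{level}
a_i(b(t))\,W(t)=u_i\qquad(t\in J_i,\ 1\le i\le n).
\end{equation}
It \emph{generates} the following strategy: in state $i$, draw $t$ uniformly
from $J_i$ and offer the penalty $b(t)$.
\end{defn}

\begin{lem}\label{lem:structure}
The strategy of any symmetric NE is generated by a schedule.
\end{lem}

\subsection{Computation and Uniqueness}\label{sec:comp}
Starting from $L_0=v$, define for $i=1,\dots,n$
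\begin{equation}\label{rec}
\begin{aligned}
p_i&=c+(f_i(L_{i-1})-c)\,W(Q_i),\\
L_i&=g_i\Bigl(c+\frac{p_i-c}{W(Q_{i+1})}\Bigr).
\end{aligned}
\end{equation}

\begin{lem}\label{lem:comp}
There is exactly one schedule, and its constants are $u_i=p_i-c$. In the
strategy it generates, $\psi_i$ is continuous, has support $[L_i,L_{i-1}]$,
and on that interval equals
\begin{equation}\label{psi}
\psi_i(x)=\frac1{q_i}\Bigl(w^{-1}\Bigl(\frac{f_i(x)-p_i}{f_i(x)-c}\Bigr)
-Q_{i+1}\Bigr).
\end{equation}
\end{lem}

\subsection{Existence}\label{sec:exist}
\begin{lem}\label{lem:exist}
If all primaries use the strategy generated by the schedule, the profile is
an NE, with expected profit $u_i$ in state $i$.
\end{lem}

Together, the three lemmas give the main theorem. It comprises
Theorems~1--4 and Lemmas~1--3 of \cite{GS}.

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, there is exactly one
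symmetric NE. In state $i$ its d.f.\ is continuous, increases strictly from
$0$ to $1$ on $[L_i,L_{i-1}]$, and is given there by \eqref{psi}, where
$L_n<\dots<L_0=v$ are given by \eqref{rec}. The expected profit in state $i$
is $p_i-c$.
\end{thm}

\textit{Remark}: As in \cite{GS}, the number of secondaries may be an
unobserved random variable $M$, independent of the states and offers.
Provided $P(1\le M<l)>0$, the function $W(t)=P(\mathrm{Bin}(l-1,t)<M)$ is
still continuous, positive and strictly decreasing on $[0,q]$.
Theorem~\ref{thm:main} and its proof then hold with this $W$ and $w=1-W$.

\section{Absence of Asymmetric NEs}\label{sec:asym}
The next result was first proved in \cite{GS2}. It is not needed for
Theorem~\ref{thm:main}. Its proof, too, requires no preliminary removal of
atoms or gaps.

\begin{thm}\label{thm:all}
Under the assumptions of Section~\ref{sec:model}, every NE is symmetric.
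Hence the NE of Theorem~\ref{thm:main} is the only NE.
\end{thm}

\section{Discussion and Future Work}
The envelope identity \eqref{env} below is derived without \eqref{ratio}.
That condition serves only to sort the states along the ranks and to make
profit unimodal. Identical channel statistics matter more, since they are
what makes the probability of a sale a known function of the rank. We do not
know of an equally short treatment of primaries with different statistics.
The efficiency estimates of \cite{GS}, which start from \eqref{rec}, are not
revisited here.

\section{Appendix}
Given positive numbers $u_1,\dots,u_n$, let
\[
h(x)=\max_i\ a_i(x)/u_i\qquad(x\le v).
\]
This function vanishes up to $g_n(c)$, and is continuous and strictly
increasing on $[g_n(c),v]$. We say that state $i$ \emph{leads} at $x$ if
$a_i(x)/u_i=h(x)>0$.

\begin{obs}\label{obs:cross}
If $j$ leads at $y$ and $k$ leads at $x>y$, then $k\le j$.
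\end{obs}
\begin{proof}
Otherwise $j<k$, $y>g_j(c)$, and
$a_j(y)/a_k(y)\ge u_j/u_k\ge a_j(x)/a_k(x)$, contrary to \eqref{ratio}.
\end{proof}

\subsection{Proof for Section~\ref{sec:structure}}
\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Fix a symmetric NE, and let $u_i>0$ be its expected profit in state $i$. Let
$G$ be the d.f.\ of a primary's penalty, averaged over all states, so that
$G(g_n(c))=0$ and $G(v)=q$. Define
\[
b(t)=\sup\{x\le v:\ G(x)\le t\}\qquad(0\le t\le q),
\]
and $b(t)=v+1$ for $q<t\le1$. This is a quantile function of $G$. It is
nondecreasing, it is right-continuous on $[0,q)$, and $b(q)=v$.

\emph{Ranks.} We realize the play as follows. Independently for each
primary, draw a \emph{rank} $T$ uniformly from $[0,1]$, let the penalty be
$b(T)$, and draw the state $I$ from its conditional law given the penalty.
States and penalties then have the correct joint law, and a.s.\ $I\ge1$
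exactly when $T\le q$.

Given all states and penalties, the ranks of the primaries tied at a penalty
$x$ are i.i.d.\ uniform on the interval $b^{-1}(\{x\})$. Breaking ties in
favor of lower rank therefore implements the uniform rule. A primary of rank
$t\le q$ now sells exactly when fewer than $m$ rivals have lower rank, which
has probability $W(t)$. Hence
\begin{equation}\label{mean}
u_i=E\bigl[a_i(b(T))\,W(T)\bigm| I=i\bigr].
\end{equation}

\emph{The envelope.} Let $t\le q$. A penalty $x<b(t)$ has $G(x)\le t$, so it
sells with probability at least $W(t)$. No deviation is profitable, so
$a_i(x)W(t)\le u_i$. Letting $x\uparrow b(t)$ gives
\begin{equation}\label{ineq}
a_i(b(t))\,W(t)\le u_i\qquad(0\le t\le q,\ 1\le i\le n).
\end{equation}
Let $C_i$ be the set of $t\in[0,q]$ at which equality holds. By
\eqref{mean},
\begin{equation}\label{contact}
T\in C_i\quad\text{a.s.\ on the event }\{I=i\}.
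\end{equation}
So almost every $t\in[0,q]$ lies in some $C_i$, and for such $t$,
\eqref{ineq} gives
\begin{equation}\label{env}
h(b(t))=1/W(t).
\end{equation}
By right-continuity, \eqref{env} holds for all $t<q$. It also holds at $q$:
there ``$\le$'' is \eqref{ineq}, and ``$\ge$'' follows on letting
$t\uparrow q$, since $h\circ b$ is nondecreasing. Thus $b=h^{-1}(1/W)$ is
continuous and strictly increasing on $[0,q]$.

\emph{The order of the states.} The sets $C_i$ are closed. By \eqref{env},
$t\in C_i$ exactly when $i$ leads at $b(t)$, so they cover $[0,q]$. By
Observation~\ref{obs:cross}, they are intervals lying in the order
$C_n,\dots,C_1$ and meeting only at endpoints. By \eqref{contact}, $C_i$ has
length at least $q_i$. The lengths add up to $q$, so $C_i=J_i$, and $b$
restricted to $[0,q]$ is a schedule. Finally, the events $\{I=i\}$ and
$\{T\in J_i\}$ both have probability $q_i$, so by \eqref{contact} they agree
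a.s. Hence this schedule generates the given strategy.
\end{proof}

\subsection{Proof for Section~\ref{sec:comp}}
\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We solve \eqref{level} on $J_1,\dots,J_n$ in turn. Suppose that
$b(Q_i)=L_{i-1}$ is already determined and $a_i(L_{i-1})>0$, as is the case
for $i=1$. Taking $t=Q_i$ forces $u_i=p_i-c>0$, and then \eqref{level} on
$J_i$ is equivalent to
\[
b(t)=g_i\bigl(c+u_i/W(t)\bigr).
\]
This function increases continuously and strictly from $L_i$ to $L_{i-1}$ on
$J_i$. If $i<n$, then $a_{i+1}(L_i)\ge a_i(L_i)>0$, so the construction
continues. Thus there is exactly one schedule.

For $x=b(t)$ with $t\in J_i$, we have $\psi_i(x)=(t-Q_{i+1})/q_i$ and
$w(t)=1-u_i/a_i(x)$. The remaining claims follow.
\end{proof}

\subsection{Proof for Section~\ref{sec:exist}}
\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Each rival offers less than $b(t)$ with probability $t$, and exactly $b(t)$
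with probability $0$. In state $j$, the penalty $b(t)$ therefore earns
\[
a_j(b(t))\,W(t)=u_k\,\frac{a_j(b(t))}{a_k(b(t))}\qquad(t\in J_k).
\]
By \eqref{ratio}, this is nondecreasing on $J_k$ for $k>j$ (it is zero as
long as $b(t)\le g_j(c)$), equal to $u_j$ on $J_j$, and decreasing on $J_k$
for $k<j$. So it is nondecreasing to the left of $J_j$ and decreasing to the
right, and its maximum $u_j$ is attained throughout $J_j$. A penalty below
$b(0)$ sells no more often than $b(0)$ and has no larger margin. A penalty
above $v$ never sells. Hence no deviation is profitable.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof for Section~\ref{sec:asym}}
\begin{proof}[Proof of Theorem~\ref{thm:all}]
Suppose that primaries $1$ and $2$ use different strategies in an NE, and
let $i$ be the highest state in which they differ. For $k=1,2$, let
$u_{k,j}>0$ be the expected profit of primary $k$ in state $j$. Let $H_k(x)$
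be the probability that $k$ offers strictly less than $x$, and let
$\mu_k(x)$ be the same probability given state $i$. Let $B$ be the set of
best response penalties of primary $2$ in state $i$. Its offer in that state
lies in $B$ a.s.

With $h$ formed from the profits $u_{2,j}$, each state leads at each of its
best responses. By Observation~\ref{obs:cross}, in states $j<i$ primary $2$
has no best response below a point of $B$. The two strategies agree in
states $j>i$, so
\[
H_1(x)-H_2(x)\ge q_i\bigl(\mu_1(x)-\mu_2(x)\bigr)\qquad(x\in B).
\]

Let $N_x$ count the offers strictly below $x$ among the other $l-2$
primaries, and put $\alpha(x)=P(N_x<m)$ and $\pi(x)=P(N_x=m-1)$. Fix
$x\in B$. Primary $1$ can offer just below $x$, and primary $2$ at best wins
all ties at $x$. Therefore
\begin{align*}
u_{1,i}&\ge a_i(x)\bigl(\alpha(x)-\pi(x)H_2(x)\bigr),\\
u_{2,i}&\le a_i(x)\bigl(\alpha(x)-\pi(x)H_1(x)\bigr).
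\end{align*}
Subtracting gives, for all $x\in B$,
\begin{equation}\label{compare}
u_{1,i}-u_{2,i}\ge q_i\,a_i(x)\,\pi(x)\bigl(\mu_1(x)-\mu_2(x)\bigr).
\end{equation}

Whenever $\mu_2(z)<1$, there are points $x\ge z$ of $B$ with $\mu_2(x)$
arbitrarily close to $\mu_2(z)$. Indeed, take the least point of
$B\cap[z,v]$ or, if there is none, points decreasing to its infimum. Apply
this with $z=g_i(c)$, where $\mu_2(z)=0$. Then \eqref{compare} gives
$u_{1,i}\ge u_{2,i}$. Exchanging the two primaries, we obtain
$u_{1,i}=u_{2,i}$.

Now label the two so that $\mu_1(z)>\mu_2(z)$ for some $z$. As above, there
is $x\ge z$ in $B$ with $\mu_2(x)<\mu_1(z)\le\mu_1(x)$. Then
\eqref{compare} forces $\pi(x)=0$. Each primary is unavailable with positive
probability, so $N_x$ takes every value from $0$ to its maximum with
positive probability. Hence $N_x\le m-2$ a.s. Primary $1$ then sells with
probability one at every penalty below $x$, so none of these penalties is a
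best response. This contradicts $\mu_1(x)>0$.
\end{proof}

\end{document}
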